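\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{palatino}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\len}{\operatorname{len}}

\title{Exact minimax rates for density estimation\\
by histogram trend filtering on the real line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Histogram trend filtering estimates a density by penalizing the differences of order $k+1$ of its logarithm. We prove a Hellinger oracle inequality for this estimator and for its variational counterpart. The inequality holds for every true density, domain, bin width and tuning parameter, and no constraint is added to the estimator. It yields the minimax rate, up to constants, over densities on the line with a smooth logarithm and $\beta$ finite moments. For the total variation penalty of order $k\ge1$, the squared Hellinger rate is $n^{-(2k+2)/(2k+3)}$ when $\beta>2k$. It is multiplied by $(\log n)^{2k/(2k+3)}$ when $\beta=2k$, and it is $n^{-\beta(k+1)/(\beta(k+1)+k)}$ when $\beta<2k$. The same method shows that the nearly log-concave estimator of Ki, Kim and Guntuboyina is minimax rate optimal for every $\beta>0$. Its rate was previously known for $\beta>2$, up to a logarithm.
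\end{abstract}

\section{Introduction}

\subsection{Density estimation by penalized likelihood}

Suppose that $y_1,\dots,y_n$ are independent draws from an unknown density $f_0$ on the line. \citet{ps} proposed to estimate $f_0$ by binning the sample and applying trend filtering to a Poisson model for the counts. The method is fast and adapts well to uneven smoothness in their experiments, which include densities with jumps and with unbounded support. Their main theorem is narrower. It concerns a variational form of the estimator, restricted to bounded log-densities on $[0,1]$, and its rate for the total variation penalty is polynomially slower than the minimax rate.

We analyze the unconstrained estimator and obtain three results.
\begin{enumerate}
\item Both the histogram and the variational estimator satisfy an oracle inequality under no assumption on $f_0$.
\item Both attain the minimax rate under every polynomial moment condition. The rate has three regimes, and we give a matching lower bound in each.
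\item For $k=1$ the same rates hold over a larger class, which contains all log-concave densities, when only upward changes of slope are charged.
\end{enumerate}
The main obstacle is that the penalty does not bound the log-density. Around an isolated observation the fit can have a tall, narrow spike, and a heavy-tailed sample has many isolated observations. Paying a factor $\log n$ for each would already miss the minimax rate.

\subsection{Histogram trend filtering}

Fix an integer $k\ge0$ and an exponent $q\in[1,\infty)$, and put
\[
m=k+1,\qquad s=m-1/q .
\]
We assume $s>0$, which excludes only the pair $k=0$, $q=1$. We also assume $n\ge m$. The case of most interest is $q=1$, where $s=k$.

For a continuous function $g$ on an interval $I$, let $J(g;I)=\int_I|g^{(m)}|^q$. If $q=1$, this means the total variation of the measure $g^{(m)}$ on the interior of $I$. We omit $I$ when it is the whole domain. On a closed interval $\Omega$, possibly unbounded, consider the problem
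\begin{equation}\label{problem}
\underset{g}{\text{minimize}}\quad -\sum_{i=1}^n g(y_i)+w^{sq}\pen(g)
\qquad\text{subject to}\quad \int_\Omega e^g=1 .
\end{equation}
The tuning parameter $w>0$ has the units of a length. There are two versions.

In the \emph{variational problem}, $g$ is continuous and $\pen(g)=J(g)$. We then set $\delta=0$ and $z_i=y_i$.

In the \emph{histogram problem}, $\Omega$ consists of $D>m$ consecutive bins of width $\delta$ with midpoints $\xi_j$, where $D=\infty$ is allowed. The function $g$ equals a constant $g_j$ on bin $j$, and
\[
\pen(g)=\delta^{-sq}\|\Delta^{(m)}g\|_q^q,
\]
where $\Delta^{(m)}$ takes differences of order $m$. We let $z_i$ be the midpoint of the bin containing $y_i$. For finite $D$ and bin counts $x_j$, the substitution $\theta_j=g_j+\log(n\delta)$ gives the program of \citet{ps},
\[
\underset{\theta}{\text{minimize}}\quad \sum_j(e^{\theta_j}-x_j\theta_j)+\tau\|\Delta^{(m)}\theta\|_q^q,
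\qquad \tau=(w/\delta)^{sq},
\]
because minimizing over an additive constant forces $\sum_je^{\theta_j}=n$.

Call $g$ feasible if it satisfies the constraint and has finite penalty. Throughout, $\hat f=e^{\hat g}$, where $\hat g$ is any measurably chosen feasible point whose objective is within $1$ of the infimum. This includes every exact solution.

\section{Connections with previous work}

Roughness penalties on the log-density go back to \citet{silverman} for $q=2$ and to \citet{km} for $q=1$. Rates for quadratic penalties on a bounded domain can be found in \citet{guqiu} and \citet{vdg}. Trend filtering is studied in \citet{kim} and \citet{tibs}.

For $q=1$, Part B of the main theorem of \citet{ps} gives a squared Hellinger rate that at best approaches $n^{-(k+1)/(k+3)}$. For $k=1$ this is $n^{-1/2}$, whereas we obtain $n^{-4/5}$. Their bounds for the discrete estimator are slower than $n^{-1/2}$. Part A of their theorem asserts a nearly parametric rate over a Sobolev ball when $q=2$. That assertion rests on a logarithmic entropy bound for the ball, and it conflicts with the classical minimax lower bound, which Theorem~\ref{rates} contains.

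Later work found the right exponent on bounded domains. \citet{bs} treat $k=0$, $q=1$, the pair we exclude. \citet{hou} obtain the Kullback--Leibler rate $n^{-(2k+2)/(2k+3)}$ on $[0,1]$ for a constrained estimator. Their constraint includes the polynomial part of $g$, so all their log-densities are uniformly bounded. \citet{sadhanala} study trend filtering for exponential families on lattices, with either a boundedness constraint or an extra penalty on the polynomial part.

The closest result on the whole line is due to \citet{kkg}. They maximize the likelihood under a bound on the positive variation of $(\log f)'$. If $f_0$ satisfies this bound and has a moment of order greater than two, they obtain the rate $n^{-4/5}$ up to a logarithm, in squared Hellinger and in Kullback--Leibler loss. They also prove a lower bound of order $n^{-4/5}$ and show that some restriction on the tails is needed. For Hellinger loss, Theorem~\ref{onesided} removes the logarithm and determines the rate for all remaining moments. The dependence of minimax rates on tails is familiar when smoothness is imposed on the density itself \citep{jl,gl}.

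Several ingredients of our proofs are borrowed. Truncation of log-likelihood ratios appears in \citet{ws}, union bounds weighted by code length in \citet{bc}, and empirical processes with a quadratic offset in \citet{lrs}. Entropy calculations for concave functions, organized by level sets, are standard in log-concave estimation \citep{dw}. What we add is a local bound on spikes. A spike can be described at a cost that is logarithmic in the local size of the fit. Interpolation bounds that size through a few neighboring observations, and the likelihood at those observations absorbs the cost.

\section{Main results}

\subsection{Oracle inequality and rates of convergence}

We write $h^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$, so that $h^2\le\min(2,\KL)$. Let $P$ be the law of $z_1$. Two quantities describe the stochastic error. The first is an effective dimension.

\begin{definition}
Let $d_n(P,w)$ be the infimum, over finite families $\mathcal I$ of disjoint bounded intervals, of
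\[
\sum_{I\in\mathcal I}\Big[\log\{e+nP(I)\}+\big\{nP(I)(|I|/w)^{2s}\big\}^{1/(2s+1)}\Big]
+nP\Big(\R\setminus\bigcup_{I\in\mathcal I}I\Big).
\]
\end{definition}

The second measures how scattered the sample is at scale $w$.

\begin{definition}
Let $b_1<\dots<b_K$ be the distinct values of $\lfloor z_i/w\rfloor$, and set $b_0=0$. Let $\gamma$ be the largest number such that some $m$ of the $z_i$ are pairwise at least $\gamma$ apart, with $\gamma=\infty$ if $m=1$. Define
\[
G_n(w)=\sum_{j=1}^K\log(e+|b_j-b_{j-1}|)+\log_+\frac{w}{\max(\gamma,\delta)} .
\]
\end{definition}

\begin{theorem}\label{oracle}
There is a constant $C$, depending only on $k$ and $q$, such that for both versions of \eqref{problem}, every density $f_0$ on $\Omega$ and every $w>0$,
\[
\E\,h^2(\hat f,f_0)\le C\inf_{g\ \mathrm{feasible}}\Big\{\KL(f_0\,\|\,e^g)+\frac{w^{sq}}{n}\pen(g)\Big\}
+C\,\frac{d_n(P,w)+\E\,G_n(w)}{n}.
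\]
\end{theorem}

The true density may vanish or jump, and its logarithm need not have finite penalty. To see that the bound is sharp, fix $\beta>0$ and $V,B\ge1$, and consider the class of densities on $\Omega$
\[
\mathcal F_\Omega(\beta,V,B)=\Big\{f:\ J(\log f)\le V^q,\quad \int|y|^\beta f(y)\,dy\le1,\quad f\le B\Big\}.
\]
Other moment bounds reduce to this one by rescaling. In the rest of the paper we assume that $N=nV^{-1/m}$ is at least $2$, and we put
\begin{equation}\label{rho}
\rho_n=\begin{cases}
N^{-2m/(2m+1)}, & \beta>2s,\\[2pt]
N^{-2m/(2m+1)}(\log N)^{2s/(2m+1)}, & \beta=2s,\\[2pt]
N^{-\beta m/(\beta m+s)}, & \beta<2s.
\end{cases}
\end{equation}

\begin{theorem}\label{rates}
There are positive constants $c,C,V_0,B_0$, depending only on $k,q,\beta$, with the following properties.
\begin{description}
\item[Part A.] Let $w$ be within a factor of two of the solution of $w^{sq}V^q=n\rho_n$. For every $\Omega$, the variational estimator satisfies
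\[
\sup_{f_0\in\mathcal F_\Omega(\beta,V,B)}\E\,h^2(\hat f,f_0)\le C\Big(\rho_n+\frac{\log B}{n}\Big).
\]
\item[Part B.] If $V\ge V_0$ and $B\ge B_0$, then every estimator $\tilde f$ satisfies
\[
\sup_{f_0\in\mathcal F_\R(\beta,V,B)}\E\,h^2(\tilde f,f_0)\ge c\rho_n .
\]
For $\beta>2s$ the same holds with $[0,1]$ in place of $\R$.
\end{description}
\end{theorem}

The two parts match in both $n$ and $V$ whenever $B\le\exp(n^{1/(2m+1)})$. No lower bound on the density is imposed.

\subsection{Discrete estimator}

Theorem~\ref{oracle} does not deteriorate as the bins shrink. It therefore suffices to make them fine enough.

\begin{theorem}\label{discrete}
Let $\hat f$ be the histogram estimator, with $w$ as in Theorem~\ref{rates}.
\begin{description}
\item[Part A.] There are constants $a,C$, depending only on $k,q,\beta$, such that if $\delta\le n^{-a}$, the bins cover $[-n^a,n^a]$ and $B\le n$, then
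\[
\sup_{f_0\in\mathcal F_\R(\beta,V,B)}\E\,h^2(\hat f,f_0)\le C\rho_n .
\]
The estimator may be any density when an observation falls outside the bins.
\item[Part B.] Let $\Omega=[0,1]$, $k\ge1$ and $\beta>2s$, and fix $V\ge V_0$ and $B\ge\max(B_0,2)$. With constants independent of $n$ and $D$,
\[
\sup_{f_0\in\mathcal F_{[0,1]}(\beta,V,B)}\E\,h^2(\hat f,f_0)\asymp n^{-2m/(2m+1)}+D^{-2}.
\]
No estimator that is constant on the bins has a maximal risk of smaller order.
\end{description}
\end{theorem}

On $[0,1]$, the minimax rate thus requires exactly $D\gtrsim n^{m/(2m+1)}$. The default $D=10n^{2/5}$, which \citet{ps} chose empirically, has the smallest sufficient order when $k=1$.

\subsection{One-sided constraints}

Take $k=q=1$, so that $m=2$ and $s=1$. Let $\mathcal C(V)$ be the set of densities $e^{\zeta+r}$ on $\R$, where $\zeta:\R\to[-\infty,\infty)$ is concave and upper semicontinuous, and $r:\R\to\R$ is convex with $J(r)\le V$. This is the nearly log-concave class of \citet[Proposition 1]{kkg}. It contains the log-concave densities and all densities with $J(\log f)\le V$.

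\begin{theorem}\label{onesided}
Let $V\ge1$, and let $f_0\in\mathcal C(V)$ satisfy $\int|y|^\beta f_0\le1$. Let $\hat f_V$ be the maximum likelihood estimator over $\mathcal C(V)$, or any random element of $\mathcal C(V)$ whose likelihood is at least that of $f_0$. Then, with $N=n/\sqrt V\ge2$,
\[
\E\,h^2(\hat f_V,f_0)\le C_\beta\begin{cases}
N^{-4/5}, & \beta>2,\\
N^{-4/5}(\log N)^{2/5}, & \beta=2,\\
N^{-2\beta/(2\beta+1)}, & \beta<2.
\end{cases}
\]
For $V\ge V_0$, these are the minimax rates over such $f_0$.
\end{theorem}

No upper bound on $f_0$ is needed here.

\subsection{Model selection}

The value of $w$ in Theorem~\ref{rates} depends on $\beta$ and $V$, but a standard hold-out step removes this dependence. Given densities $f_1,\dots,f_T$, with $T\ge2$, and $n$ independent observations from $f_0$, the testing procedure of \citet[Section 9]{birge} selects an index $\hat\jmath$ with
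\[
\E\,h^2(f_{\hat\jmath},f_0)\le C\Big\{\min_jh^2(f_j,f_0)+\frac{\log T}{n}\Big\},
\]
where $C$ is universal. Solve \eqref{problem} on half the sample for $w=2^j$, $|j|\le(\log n)^2$, and select with the other half. The required $w$ satisfies $|\log w|\lesssim\log n$, so the grid contains a suitable value once $n\ge n_0(k,q,\beta)$. The price of selection is $O(\log\log n/n)$, which is smaller than $\rho_n$. The selected estimator therefore obeys the upper bounds of Theorems~\ref{rates} and \ref{discrete}, with the bins in the latter chosen as stated there.

\section{Examples and discussion}

\subsection{Heavy tails}

A Student density has $J(\log f_0)<\infty$ for every admissible $k$ and $q$. With more than $2k$ degrees of freedom, trend filtering of order $k$ estimates it at the rate $n^{-(2k+2)/(2k+3)}$. The lower bound explains the threshold. For $\beta>2s$ the hardest alternatives differ near the center of the distribution. For $\beta<2s$ they differ far in the tail, where each perturbation involves about one observation. At $\beta=2s$, about $\log N$ scales are equally hard.

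\subsection{Densities of infinite penalty}

The standard normal density has $J(\log f_0)=\infty$ when $k=q=1$, as \citet{kkg} point out. Theorem~\ref{oracle} still applies. Continue $\log f_0$ along its tangents beyond $\pm2\sqrt{\log n}$ and normalize. The resulting $g$ has $J(g)=4\sqrt{\log n}$ and $\KL(f_0\|e^g)\lesssim n^{-2}$. Lemma~\ref{complexity} below, with $V=4\sqrt{\log n}$, gives the risk bound $Cn^{-4/5}(\log n)^{1/5}$. Theorem~\ref{onesided} gives $Cn^{-4/5}$ for the one-sided estimator.

\section{Conclusion}

Histogram trend filtering needs no sieve and no compact support to be minimax rate optimal in Hellinger loss. The tails affect the rate exactly when at most $2s$ moments are assumed. We have not treated Kullback--Leibler loss or the information criterion used by \citet{ps} to select $\tau$. We also do not know whether the term $\log B/n$ in Theorem~\ref{rates} can be removed for every order.

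\appendix
\section{Proof of technical results}

\subsection{Preliminaries}

Constants depend only on $k$ and $q$ in the proof of Theorem~\ref{oracle}, and also on $\beta$ afterwards. We write $P_n$ for the empirical law of the $z_i$, $x_\pm$ for positive and negative parts, and $[x]_A=\max\{-A,\min(x,A)\}$. Entropy means the logarithm of a covering number. All function classes below are pointwise separable, so their suprema are measurable.

On a bounded interval $I$, Taylor's formula at the left endpoint gives
\begin{equation}\label{taylor}
u=\pi+r,\qquad \deg\pi\le k,\qquad \|r\|_{\infty,I}\le|I|^sJ(u;I)^{1/q}.
\end{equation}
If $t_1,\dots,t_m\in I$ are pairwise at least $\gamma_0$ apart, Lagrange's formula for $\pi$ then yields
\begin{equation}\label{lagrange}
\|u\|_{\infty,I}\lesssim(|I|/\gamma_0)^k\Big\{\max_l|u(t_l)|+|I|^sJ(u;I)^{1/q}\Big\}.
\end{equation}
We use four published facts.

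\begin{description}
\item[(F1)] Since $mq>1$, the remainders $r$ in \eqref{taylor} with $J(u;I)\le x$ have sup-norm $\epsilon$-entropy at most $C(|I|^sx^{1/q}/\epsilon)^{1/m}$ \citep[Theorem 5.2]{birman}. For $q=1$, derivatives that are measures are covered by uniform approximation.

\item[(F2)] Let $\mathcal G$ be a class of functions with values in $[-1,1]$ that vanish outside $I$. Put $\nu=nP(I)$ and $W=\sup_{\mathcal G}|n(P_n-P)g|$, and suppose that $nPg^2<\sigma^2\nu$ on $\mathcal G$. With $\mathcal J(\sigma)=\int_0^\sigma\sqrt{1+\mathcal E(\epsilon)}\,d\epsilon$,
\[
\E W\lesssim\sqrt\nu\,\mathcal J(\sigma)+\mathcal J(\sigma)^2/\sigma^2 .
\]
This holds if $\mathcal E$ is the bracketing entropy in $L^2(P(\cdot\mid I))$ \citep[Lemma 3.4.2]{vw}. It also holds if $\sigma<1$ and $\mathcal E$ is the supremum of the $L^2$ entropies over probability measures on $I$ \citep[Theorem 2.1]{vw2}. For the latter entropy, $\E W\lesssim\sqrt\nu\,\mathcal J(1)$ without any variance condition \citep[Theorem 2.14.1]{vw}.

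\item[(F3)] For the same $W$, if $nPg^2\le x$ on $\mathcal G$, then $\Pr(W\ge\E W+y)\le\exp\{-cy^2/(x+\E W+y)\}$ for $y>0$ \citep{bousquet}.

\item[(F4)] For $1\le p<\infty$, the concave functions from $[0,1]$ to $[-A,A]$ have $L^p$ bracketing entropy at most $C_p(A/\epsilon)^{1/2}$ \citep[Proposition 4.1]{dw}.
\end{description}

\subsection{Proof of Theorem \ref{oracle}}

The statement is invariant under $y\mapsto y/w$, so we take $w=1$. Write $G=G_n(1)$ and note that $G\ge K\ge1$. In this subsection, $u$ ranges over continuous functions on $\R$ with $J(u)<\infty$. Define
\[
\bar u=[u]_6,\qquad S_+=\sum_i(u(z_i)-6)_+,\qquad S_-=\sum_i(-u(z_i)-6)_+ ,
\]
so that
\begin{equation}\label{split}
\sum_iu(z_i)=nP_n\bar u+S_+-S_- .
\end{equation}
The first lemma handles $\bar u$, and the next two handle $S_+$.

\begin{lemma}\label{bounded}
For every $\kappa>0$ and every law $P$,
\[
\E\sup_u\big\{n(P_n-P)\bar u-\kappa nP\bar u^2-\kappa J(u)\big\}\le C_\kappa\,d_n(P,1).
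\]
\end{lemma}

\begin{proof}
Fix a family $\mathcal I$. The uncovered set contributes at most $12n$ times its probability. Since $J(u)\ge\sum_IJ(u;I)$, it suffices to treat one interval $I$. Put $\nu=nP(I)>0$, $L=|I|$ and
\[
d=\log(e+\nu)+(\nu L^{2s})^{1/(2s+1)},
\]
and let $W(x)$ be the supremum of $|n(P_n-P)(\bar u1_I)|$ subject to $nP(\bar u^21_I)+J(u;I)\le x$.

Cover the remainders in \eqref{taylor} using (F1). For each fixed $r$, the functions $[\pi+r]_6$ form a VC-subgraph class whose index depends only on $k$, so their uniform entropy is $O(\log(e/\epsilon))$ \citep[Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7]{vw}. The class of functions $\bar u1_I/6$ in $W(x)$ therefore has
\[
\mathcal E(\epsilon)\lesssim\log(e/\epsilon)+(L^sx^{1/q}/\epsilon)^{1/m},\qquad 0<\epsilon\le1 .
\]
Let $x\ge d\ge1$. Apply (F2) with $\sigma^2=x/\nu$ if $x<\nu$, and use its last assertion otherwise. In both cases
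\[
\E W(x)\lesssim\sqrt{x\,\Gamma(x)}+\Gamma(x),\qquad
\Gamma(x)=\log(e+\nu)+(\nu L^{2s}x^{2/q-1})^{1/(2m)} .
\]
Because $2/q-1=2m-(2s+1)$, we have
\begin{equation}\label{Gamma}
\Gamma(x)\le d+x(d/x)^{(2s+1)/(2m)}\lesssim x(d/x)^{1/(2m)} .
\end{equation}
Hence there is $x_0=C_\kappa d$ such that $\E W(2x)\le\kappa x/2$ for all $x\ge x_0$. For such $x$, (F3) gives $\Pr\{W(2x)>\kappa x+y\}\le e^{-c_\kappa(x+y)}$. The supremum attached to $I$ is at most
\[
W(x_0)+\sum_{j\ge0}\big\{W(2^{j+1}x_0)-\kappa2^jx_0\big\}_+ ,
\]
and the expectation of this expression is at most $C_\kappa d$.
\end{proof}

A \emph{code} is a countable, nonrandom family of functions $v\ge0$ with lengths satisfying $\sum_ve^{-\len(v)}\le1$.

\begin{lemma}\label{union}
Let $Q$ be a law with $\KL(P\|Q)<\infty$, and take a code with $Qe^v<\infty$ for all $v$. There is a random variable $Z\ge0$ with $\E Z\le n\KL(P\|Q)+\log2$ such that, for every $v$ in the code,
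\[
\sum_iv(z_i)\le nQ(e^v-1)+\len(v)+Z .
\]
\end{lemma}

\begin{proof}
Set $e^Z=1+\sum_v\exp\{\sum_iv(z_i)-nQ(e^v-1)-\len(v)\}$. Since $(Qe^v)^n\le\exp\{nQ(e^v-1)\}$, we have $\E_{Q^n}e^Z\le2$. Now use the Donsker--Varadhan inequality $\E_{P^n}Z\le\KL(P^n\|Q^n)+\log\E_{Q^n}e^Z$.
\end{proof}

\begin{lemma}\label{spikes}
There is a code with the following property, almost surely. For every $u$ and $\epsilon>0$ it contains a bounded function $v$ such that
\begin{enumerate}
\item[(i)] $v(z_i)\ge(u(z_i)-6)_+$ for all $i$, and $v\le(u-4)_+$ on $\R$;
\item[(ii)] $\len(v)\le\epsilon\{S_++S_-+J(u)\}+C_\epsilon G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give an integer $j$ the length $1+2\log(e+|j|)$. The corresponding weights sum to less than $1/2$. Give an element of an already specified finite set the logarithm of the size of that set. Lengths add under concatenation. Nonempty finite lists, each entry of which begins with an integer, then have total weight at most $\sum_{K\ge1}2^{-K}=1$. We construct two codes and merge them at an extra length $\log2$.

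\emph{The case $\gamma>0$.} Let $U_j=[b_j,b_j+1)$. By \eqref{taylor} and (F1), for integers $a,a'\ge0$ the functions on a unit interval with $\|u\|_\infty\le2^a$ and $J(u)\le2^{a'}$ have a sup-norm $1$-net of entropy $O(1+a+2^{a'/(mq)})$. Fix these nets in advance. For each $j$, record $b_j-b_{j-1}$, the least $a,a'$ valid for $u$ on $U_j$, and a net element $\phi_j$ within $1$ of $u$ there. Put $v=(\phi_j-5)_+$ on $U_j$ and $v=0$ elsewhere. Then (i) holds, and
\begin{equation}\label{length}
\len(v)\lesssim G+\sum_{j=1}^K\Big\{\log(e+\|u\|_{\infty,U_j})+J(u;U_j)^{1/(mq)}\Big\}.
\end{equation}
As $mq>1$, the last terms sum to at most $\epsilon J(u)+C_\epsilon K$.

To bound the logarithms, we choose a window $I_j\supset U_j$ containing $m$ observations that are pairwise at least $\gamma_0$ apart. If $K\ge2m-1$, let $I_j$ be the convex hull of $2m-1$ consecutive members of $U_1,\dots,U_K$ that include $U_j$. One observation from each of the first, third, and subsequent odd-numbered members gives $\gamma_0=1$. If $K<2m-1$, let $I_j$ be the convex hull of all the cells, and take $\gamma_0=\min(1,\gamma)$.

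In both cases each point of $\R$ lies in $O(1)$ windows. Also, $\log|I_j|$ is at most the sum of $\log(e+b_l-b_{l-1})$ over the gaps inside $I_j$. It follows that
\[
\sum_j\{1+\log|I_j|+\log(1/\gamma_0)\}\lesssim G .
\]
Taking logarithms in \eqref{lagrange} gives
\begin{align*}
\log(e+\|u\|_{\infty,U_j})\le{}&C\{1+\log|I_j|+\log(1/\gamma_0)\}\\
&+\log\Big\{1+\sum_{i:\,z_i\in I_j}(|u(z_i)|-6)_++J(u;I_j)\Big\}.
\end{align*}
Use $\log(1+x)\le\epsilon x+C_\epsilon$ and sum over $j$. By bounded overlap and \eqref{length}, this proves (ii) after $\epsilon$ is divided by a constant.

\emph{The case $\gamma=0$.} This has probability zero in the variational problem. In the histogram problem, the $z_i$ occupy at most $k$ points $\xi$ of the lattice of midpoints. Number the lattice from its point nearest zero. Record the index of each occupied $\xi$ and the integer $v(\xi)=\lceil(u(\xi)-6)_+\rceil$, and put $v=0$ elsewhere. Then (i) holds. Since $|\xi|\le1+\sum_j|b_j-b_{j-1}|$, each index has length $O(\log(e+|\xi|/\delta))=O(G)$. The values have total length at most $\epsilon S_++C_\epsilon$.
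\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle}]
Fix a feasible $g$ with $\KL(f_0\|e^g)<\infty$. Let $Q$ be the law of $z_1$ when $y_1$ has density $e^g$. Then $\KL(P\|Q)\le\KL(f_0\|e^g)$.

\paragraph{A uniform likelihood bound.}
Suppose $Qe^u=1$, and put $H=nQ(e^{u/2}-1)^2$. For all real $x$,
\begin{equation}\label{pointwise}
[x]_6\le2(e^{x/2}-1)=(e^x-1)-(e^{x/2}-1)^2,\qquad [x]_6^2\le C_1(e^{x/2}-1)^2 .
\end{equation}
Thus $nQ\bar u\le-H$ and $nQ\bar u^2\le C_1H$. With $\eta=h(P,Q)$, the triangle and Cauchy--Schwarz inequalities give
\[
\|\bar u\|_{L^2(P)}\le\|\bar u\|_{L^2(Q)}+6\eta,\qquad
P\bar u-Q\bar u\le\eta\{2\|\bar u\|_{L^2(Q)}+6\eta\}.
\]
Consequently, for $0<\kappa\le\min\{1,1/(6C_1)\}$,
\[
nP\bar u+\kappa nP\bar u^2\le-H/2+Cn\KL(P\|Q).
\]
Let $Z_1$ be the supremum in Lemma~\ref{bounded} with parameter $\kappa/2$. Then
\begin{equation}\label{part1}
nP_n\bar u\le-H/2+\kappa J(u)/2+Z_1+Cn\KL(P\|Q).
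\end{equation}

Next take $v$ from Lemma~\ref{spikes} with $\epsilon=\kappa/4$. For $x>4$ we have $e^{x-4}\le(e^{x/2}-1)^2/8$, so (i) gives $nQ(e^v-1)\le H/8$. With $Z_2$ from Lemma~\ref{union},
\[
S_+\le H/8+(S_++S_-)/2+\kappa J(u)/4+C_\kappa G+Z_2 .
\]
Solve for $S_+-S_-$ and add \eqref{part1}. By \eqref{split}, simultaneously for all $u$ with $Qe^u=1$,
\begin{equation}\label{core}
\sum_iu(z_i)\le-H/4+\kappa J(u)+Z,\qquad
\E Z\le C_\kappa\{n\KL(P\|Q)+d_n(P,1)+\E G\}.
\end{equation}

\paragraph{Application to the estimator.}
For any feasible $g'$ we construct $u$ that agrees with $g'-g$ at all possible values of $z_1$ and satisfies
\begin{equation}\label{extension}
J(u)\le C_2\{\pen(g')+\pen(g)\}.
\end{equation}
In the variational problem, extend $g'-g$ beyond each finite endpoint of $\Omega$ by its Taylor polynomial of degree $k$.

In the histogram problem, extend the sequence $g'_j-g_j$ to $\mathbb Z$ so that all new differences of order $m$ vanish. Let $\pi_j$ be the polynomial of degree at most $k$ that interpolates it at $\xi_j,\dots,\xi_{j+k}$. Fix a smooth function $\chi$ that equals $0$ near $0$ and $1$ near $1$, and set
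\[
u(x)=\pi_j(x)+\chi\big((x-\xi_j)/\delta\big)\{\pi_{j+1}(x)-\pi_j(x)\},\qquad \xi_j\le x\le\xi_{j+1}.
\]
This is a smooth interpolant. The polynomial $\pi_{j+1}-\pi_j$ vanishes at $\xi_{j+1},\dots,\xi_{j+k}$, and equals $(\Delta^{(m)}(g'-g))_j$ times a fixed polynomial in $(x-\xi_j)/\delta$. Hence $J(u)=C\delta^{1-mq}\|\Delta^{(m)}(g'-g)\|_q^q$. As $1-mq=-sq$, \eqref{extension} follows.

In both problems $Qe^u=1$ and $H=nh^2(e^{g'},e^g)$. Take $\kappa\le1/C_2$. Then \eqref{core} and \eqref{extension} show that the objective at $g'$, minus the objective at $g$, is at least
\[
nh^2(e^{g'},e^g)/4-2\pen(g)-Z .
\]
In particular, the infimum in \eqref{problem} is almost surely finite. Taking $g'=\hat g$ gives $nh^2(\hat f,e^g)\le8\pen(g)+4Z+4$. The theorem follows from $h^2(\hat f,f_0)\le2h^2(\hat f,e^g)+2\KL(f_0\|e^g)$.
\end{proof}

\subsection{Proof of Theorem \ref{rates}}

Write $t=n\rho_n$. Since $2\le N\le n$, we have $n^{1/(2m+1)}\lesssim t\lesssim n$.

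\begin{lemma}\label{complexity}
Suppose that $\E|z_1|^\beta\lesssim1$, $f_0\le B$ and $w^{sq}V^q\asymp t$. Then, in both problems, $d_n(P,w)+\E G_n(w)\lesssim t+\log B$.
\end{lemma}

\begin{proof}
If $\beta\ge2s$, put $L=N^{1/\beta}$, and let $\Lambda=1$ for $\beta>2s$ and $\Lambda=\log N$ for $\beta=2s$. From \eqref{rho},
\begin{equation}\label{light}
t^{2m+1}=nV^2\Lambda^{2s},\qquad nw^{-2s}\asymp t^{2s+1}\Lambda^{-2s}.
\end{equation}
If $\beta<2s$, put $L=N^{m/(\beta m+s)}$. Then
\begin{equation}\label{heavy}
t=nL^{-\beta},\qquad t^m=VL^s,\qquad w\asymp L/t,\qquad nw^{-2s}\asymp t^{2s+1}L^{\beta-2s}.
\end{equation}
In all cases, with $\beta'=\min(\beta,2s)$,
\begin{equation}\label{moment}
n\,\E|z_1/(tw)|^{\beta'}\lesssim t .
\end{equation}

\emph{The dimension.} Let $\mathcal I$ consist of $(-1,1)$ and the intervals $\pm[2^{l-1},2^l)$ for $1\le l\le\lceil\log_2L\rceil$. The uncovered set contributes $O(nL^{-\beta})=O(t)$, and the logarithms contribute $O(\log^2n)=O(t)$. Let $p_l$ be the probability of the intervals at level $l$, with $p_0=P((-1,1))$. Then $\sum_lp_l2^{\beta l}\lesssim1$. Put $\alpha=1/(2s+1)$. Summing a geometric series, or using H\"older's inequality when $\beta=2s$, we find
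\[
\sum_l(p_l2^{2sl})^\alpha\lesssim\begin{cases}\Lambda^{2s\alpha},&\beta\ge2s,\\ L^{(2s-\beta)\alpha},&\beta<2s.\end{cases}
\]
With \eqref{light} and \eqref{heavy}, this gives
\begin{equation}\label{shells}
\sum_{I\in\mathcal I}\{nP(I)(|I|/w)^{2s}\}^\alpha\lesssim t .
\end{equation}

\emph{The gaps.} Let $t_1=\lceil t\rceil$ and $\psi(x)=\min(1,t_1^2/x^2)$, so that $\int\psi=4t_1$. For $0<a\le1$ and $x\ge0$ we have $\log(e+x)\le1+ax+\log(1/a)$. Taking $a=\min\{\psi(b_{j-1}),\psi(b_j)\}$ gives, for $j\ge2$,
\[
\log(e+b_j-b_{j-1})\le1+\int_{b_{j-1}}^{b_j}\psi+2\log_+\frac{|b_{j-1}|}{t_1}+2\log_+\frac{|b_j|}{t_1}.
\]
Also $\log(e+|b_1|)\le\log(e+t_1)+\log_+(|b_1|/t_1)$. At most $2t_1+1$ indices have $|b_j|\le t_1$. Each other index comes from its own observation with $|z_i|/w\ge|b_j|/2$. The sum in $G_n(w)$ is therefore at most $Ct+C\sum_i|z_i/(tw)|^{\beta'}$, whose mean is $O(t)$ by \eqref{moment}.

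\emph{The separation.} For $m\ge2$, let $\gamma_y=\min_{i<j\le m}|y_i-y_j|$. Since $\gamma\ge\gamma_y-\delta$, we have $\max(\gamma,\delta)\ge\gamma_y/2$. Moreover, $\Pr(\gamma_y\le x)\le m^2Bx$. The last term of $G_n(w)$ thus has mean at most $1+\log_+(2m^2Bw)$. This is $O(\log n+\log B)$, because $w\lesssim n^{1/s}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
Part A follows from Lemma~\ref{complexity} and Theorem~\ref{oracle} with $g=\log f_0$. We turn to Part B.

\paragraph{Scales.}
If $\beta>2s$, take $T=1$ and $L_1=1$. If $\beta<2s$, take $T=1$ and $L_1=L$ as in \eqref{heavy}. If $\beta=2s$, take $T=1+\lfloor(\log_2N)/(2\beta)\rfloor$ and $L_l=2^{l-1}$ for $l\le T$. In this last case $T\asymp\log N$ and $L_l^{-\beta}\ge N^{-1/2}\gtrsim\rho_n$. Set $p_l=L_l^{-\beta}/T$ and $M=\lceil t/T\rceil\asymp t/T$. By \eqref{light} and \eqref{heavy}, in each case
\begin{equation}\label{budget}
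M\lesssim np_l,\qquad T^{2/q}M^{2m+1}\lesssim nV^2p_lL_l^{2s}.
\end{equation}

\paragraph{The base density.}
Let $\varphi(y)\propto\{1+(y/\sigma)^2\}^{-(\beta+2)/2}$ be a density, with $\sigma$ fixed so that $\int|y|^\beta\varphi\le1/4$. Define
\[
f(y)=\Big(1-\sum_lp_l\Big)\varphi(y)+\sum_l\frac{p_l}{L_l}\,\varphi(y/L_l).
\]
Then $f\lesssim1$ and $\int|y|^\beta f\le1/2$. Since every $L_l\ge1$, each component, and hence $f$, satisfies
\[
|f^{(j)}(y)|\lesssim(1+|y|)^{-j}f(y),\qquad j\le m .
\]
It follows that $|(\log f)^{(m)}(y)|\lesssim(1+|y|)^{-m}$, so $J(\log f)\lesssim1$. On $[L_l,2L_l]$ the density $f$ varies by a bounded factor and is at least $cp_l/L_l$.

\paragraph{Perturbations.}
Divide each $[L_l,2L_l]$ into $M$ equal cells $A$, and let $\mu_A=\int_Af\gtrsim p_l/M$. Fix a nonzero smooth function with compact support in $(0,1)$ and integral zero, and let $\chi_A$ be its composition with the increasing affine map from $A$ onto $[0,1]$. For $\omega\in\{0,1\}^{TM}$ put
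\[
f_\omega=f+\sum_A\omega_Aa_A\frac{\mu_A}{|A|}\chi_A,\qquad a_A=\frac{\epsilon}{\sqrt{n\mu_A}} .
\]
By \eqref{budget}, $a_A\lesssim\epsilon$. For small $\epsilon$, each $f_\omega$ is therefore a density between $f/2$ and $2f$. On $A$, the $m$th derivative of $\log(f_\omega/f)$ is $O(a_A|A|^{-m})$. Using \eqref{budget} again,
\[
J\{\log(f_\omega/f)\}\lesssim\sum_Aa_A^q|A|^{-sq}
\lesssim\epsilon^q\sum_{l=1}^T\Big(\frac{M^{2m+1}}{np_lL_l^{2s}}\Big)^{q/2}\lesssim\epsilon^qV^q .
\]
Thus $f_\omega\in\mathcal F_\R(\beta,V,B)$ if $\epsilon$ is small and $V_0,B_0$ are large.

If $\omega$ and $\omega'$ differ only at $A$, the two densities differ only on $A$, and $h^2(f_\omega,f_{\omega'})\asymp a_A^2\mu_A=\epsilon^2/n$. The laws of the two samples are then at total variation distance $O(\epsilon)$, which we make at most $1/2$. The loss is additive over cells, so Assouad's argument bounds the maximal risk below by $cTM\epsilon^2/n\gtrsim\rho_n$.

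For $\Omega=[0,1]$, use $f=1$ and divide $[0,1]$ into $M=\lceil t\rceil$ cells. The same calculation applies with $T=L_1=p_1=1$.
\end{proof}

\subsection{Proof of Theorem \ref{discrete}}

\begin{proof}
Let $g_0=\log f_0$, and let $\tilde g$ be the step function of its bin averages. By Jensen's inequality, $\int_\Omega e^{\tilde g}\le1$. Hence $g=\tilde g-\log\int_\Omega e^{\tilde g}$ satisfies $g\ge\tilde g$. Moreover,
\[
(\Delta^{(m)}g)_j=\pm\,\delta^m\int M_j\,g_0^{(m)},
\]
where the $M_j$ are translates of a B-spline of degree $m$, with $M_j\ge0$, $\int M_j=1$ and $\sum_jM_j\le1/\delta$. A second use of Jensen's inequality gives $\pen(g)\le J(g_0)\le V^q$.

\paragraph{Part A.}
Let $R=n^{2/\beta}$, and let $f_R$ be $f_0$ conditioned on $[-R,R]$. The discarded probability is at most $n^{-2}$. So $h^2(f_0,f_R)\le2n^{-2}$, and samples from the two densities can be coupled to agree with probability at least $1-1/n$. It suffices to bound the risk under $f_R$. If $a\ge2/\beta$, then $f_R$ is supported in $\Omega$, $f_R\le2n$ and $\E|z_1|^\beta\lesssim1$. By Theorem~\ref{oracle} and Lemma~\ref{complexity}, it remains to show that $\KL(f_R\|e^g)\lesssim1/n$. We have
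\begin{equation}\label{binning}
\KL(f_R\|e^g)\le2n^{-2}+\sup_{[-R,R]}|g_0-\tilde g| .
\end{equation}

The set $\{|y|\le R:\ f_0(y)\ge1/(8R)\}$ has probability at least $1/2$, and therefore Lebesgue measure at least $1/(2n)$. It contains $m$ points that are pairwise at least $1/(4mn)$ apart, and $|g_0|\le\log(8Rn)$ at those points. Since $V\le n^m$, \eqref{lagrange} gives $\|g_0\|_{\infty,I}\le n^C$ on $I=[-R-1,R+1]$.

Write $g_0=\pi+r$ on $I$ as in \eqref{taylor}. By Markov's polynomial inequality, $\pi$ is $n^C$-Lipschitz. So is $r$ when $m\ge2$, while $|r(x)-r(y)|\le V|x-y|^s$ when $m=1$. The supremum in \eqref{binning} is thus at most $n^C\delta^{\min(1,s)}$, which is at most $1/n$ for $a$ large enough.

\paragraph{Part B.}
Apply the same interpolation argument on $[0,1]$ to the set $\{f_0\ge1/2\}$, whose measure is at least $1/(2B)$. It shows that $g_0$ has a Lipschitz constant depending only on $k,q,V,B$. Hence $\|g-g_0\|_\infty\lesssim1/D$, and
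\[
\KL(f_0\|e^g)=\int f_0\{e^{g-g_0}-1-(g-g_0)\}\lesssim D^{-2}.
\]
Theorem~\ref{oracle} and Lemma~\ref{complexity} give the upper bound. For the lower bound, Theorem~\ref{rates} supplies the term $n^{-2m/(2m+1)}$. The class also contains $f_0(y)\propto e^{y/2}$. The derivative of its square root is bounded away from zero, so its squared Hellinger distance to any density that is constant on the bins is at least $cD^{-2}$.
\end{proof}

\subsection{Proof of Theorem \ref{onesided}}

Here $m=2$ and $s=q=1$. The following lemma replaces (F1).

\begin{lemma}\label{concave}
The functions $[\zeta+r]_A$ on $[0,1]$, where $\zeta$ is concave with values in $[-\infty,\infty)$ and $r$ is convex with $J(r;[0,1])\le x$, have $L^p$ bracketing entropy at most $C_p\{(A+x)/\epsilon\}^{1/2}$.
\end{lemma}

\begin{proof}
One bracket suffices if $\epsilon\ge2A$, so assume the contrary. Moving a tangent line of $r$ into $\zeta$, we may assume $0\le r\le x$. Then $[\zeta+r]_A=[[\zeta]_{A+x}+r]_A$. The function $[\zeta]_{A+x}$ is concave on an interval and equals $-A-x$ elsewhere. Locate the endpoints of that interval on a grid of mesh $c_p\{\epsilon/(A+x)\}^p$. This costs only a logarithmic amount of entropy. Use the trivial bracket on the grid cells containing the endpoints, and (F4) between them. Finally, apply (F4) to $-r$.
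\end{proof}

\begin{proof}[Proof of Theorem \ref{onesided}]
The lower bound follows from Theorem~\ref{rates}, since $\mathcal F_\R(\beta,V,B)\subset\mathcal C(V)$.

\paragraph{Reduction to $f_0\le16V$.}
Suppose that $f_0(y_0)>16V$ at some point. After an affine change of variable, $y_0=0$, $f_0(0)=1$ and $V<1/16$. Write $f_0=e^{\zeta+r}$ with $0\le r(x)\le V|x|$. Then $\zeta(0)=0$ and $\int e^\zeta\le1$, which forces $\zeta(\pm3)\le-1$. By concavity, $f_0(x)\le e^{-|x|/4}$ for $|x|\ge3$. In particular $f_0$ attains its maximum, and we may take $y_0$ to be a mode. After one more fixed rescaling, $f_0$ has third moment at most $1$, $f_0\le C$, and both $f_0$ and $\hat f_V$ lie in $\mathcal C(C)$, for an absolute constant $C$. The case treated below, with $\beta=3$ and $V=C$, then bounds the risk by a multiple of $n^{-4/5}\lesssim\rho_n$. (For bounded $n$ this is trivial.)

We therefore assume $f_0\le16V$. Put $t=n\rho_n$ and $w=t/V$, and rescale so that $w=1$. Now $f_0,\hat f_V\in\mathcal C(t)$ and $f_0\le16t$. The bounds \eqref{moment} and \eqref{shells} hold, and $\E K\le\E G\lesssim t$ by Lemma~\ref{complexity}.

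Let $f\in\mathcal C(t)$ be positive at the observations. Write $r$ and $r_0$ for the convex parts of $\log f$ and $\log f_0$, and set
\[
\theta=\log(nf),\qquad\theta_0=\log(nf_0),\qquad H=nh^2(f,f_0).
\]
Define $u=\theta-\theta_0$ on $\{f_0>0\}$, and $\bar u,S_\pm$ as before. It suffices to prove that, simultaneously for all such $f$,
\begin{equation}\label{goal}
\sum_iu(z_i)\le-H/4+Z,\qquad\E Z\lesssim t,
\end{equation}
because the left side is nonnegative at $f=\hat f_V$.

\paragraph{The bounded part.}
By \eqref{pointwise}, $nP\bar u\le2nP(e^{u/2}-1)=-H$ and $nP\bar u^2\le C_1H$.

Consider an interval $I$ of length $L$ and mass $\nu=nP(I)$ on which $\theta_0$ oscillates by at most $2$. If $a$ is a value of $\theta_0$ on $I$, then $\bar u=[[\theta-a]_8-(\theta_0-a)]_6$ there. The law $P(\cdot\mid I)$ has density at most $e^2/L$. By Lemma~\ref{concave}, the functions $\bar u$ with $J(r;I)\le x$ have bracketing entropy $O(\{(1+Lx)/\epsilon\}^{1/2})$ in $L^2(P(\cdot\mid I))$.

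For $\nu\ge1$, repeat the proof of Lemma~\ref{bounded} with $J(r;I)$ in place of $J(u;I)$ and the bracketing form of (F2). Now
\[
\Gamma(x)=1+(\nu/x)^{1/4}+(\nu L^2x)^{1/4},\qquad d=d(I):=\nu^{1/5}+(\nu L^2)^{1/3},
\]
and $\Gamma(x)\lesssim x(d/x)^{1/4}$ for $x\ge d$, as in \eqref{Gamma}. Hence
\begin{equation}\label{piece}
\E\sup\big\{n(P_n-P)(\bar u1_I)-\kappa nP(\bar u^21_I)-\kappa J(r;I)\big\}\le C_\kappa d(I).
\end{equation}
For $\nu<1$, \eqref{piece} follows from the trivial bound $12\nu$.

We split the intervals of \eqref{shells} into such pieces. Let $I\in\mathcal I$ have length $L$ and mass $\nu$, and let $x=J(r_0;I)$. Put $T=\max(1,\lceil\sqrt{Lx}\rceil)$. Cut $I$ into $T$ equal parts, and also at the $T$-quantiles of the measure $r_0''$ on its interior. This gives at most $2T$ intervals $I'$, each with $|I'|J(r_0;I')\le1$. By the inequalities of H\"older and Young,
\[
\sum_{I'}d(I')\le(2T)^{4/5}\nu^{1/5}+(\nu L^2)^{1/3}\lesssim\nu^{1/5}+(\nu L^2)^{1/3}+x .
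\]
The sum of the right side over $\mathcal I$ is $O(t)$. Indeed, the masses decay geometrically by the moment bound, so the first terms sum to $O(n^{1/5})$. The second terms are covered by \eqref{shells}, and the third by $J(r_0)\le t$.

On an interval $I'$ of positive mass, $\zeta\le\theta_0\le\zeta+1$ for some concave $\zeta$. Let $E_j=\{y\in I':\zeta(y)>\sup_{I'}\zeta-j\}$ for $j\ge0$. Concavity gives $|E_j|\le j|E_1|$. Each $E_{j+1}\setminus E_j$ consists of at most two intervals, on which $\theta_0$ oscillates by at most $2$, and its probability is $O((j+1)e^{-j}P(I'))$. The values of $d$ over these intervals therefore sum to $O(d(I'))$.

Add \eqref{piece} over all the pieces, with $\kappa=1/(2C_1)$. The set not covered by $\mathcal I$ contributes $O(t)$ in expectation, and $J(r)\le t$. We obtain
\begin{equation}\label{part1b}
nP_n\bar u\le-H/2+Z_1,\qquad\E Z_1\lesssim t .
\end{equation}

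\paragraph{A code for the spikes.}
Take the cells $U_j$, the windows $I_j$ and the number $\gamma_0$ from the proof of Lemma~\ref{spikes}. Let $A_j\ge2$ be the least power of two that bounds $e^\theta$ on the closure of $U_j$. Lemma~\ref{concave}, with $p=30$, provides an upper bracket $\phi_j$ such that
\[
\theta_+\le\phi_j\le\log A_j\ \text{ on }U_j,\qquad\int_{U_j}(\phi_j-\theta_+)^{30}\le1/A_j .
\]
Record $b_j-b_{j-1}$, $\log_2A_j$, the integer $x_j=\lceil J(r;U_j)\rceil$, and $\phi_j$. The last item has length $O(\{(\log A_j+x_j)A_j^{1/30}\}^{1/2})=O(x_j+A_j^{1/30})$. Put $v=(\phi_j-\theta_0-6)_+$ on $U_j\cap\{f_0>0\}$ and $v=0$ elsewhere. Then $\sum_iv(z_i)\ge S_+$.

The integrand in $nP(e^v-1)$ is at most $(e^{\phi_j-6}-e^{\theta_0})_+$ on $U_j$. The set where $\phi_j>\theta_++1$ has measure at most $1/A_j$, so it contributes at most $1$. Outside that set, the points with $\theta\le0$ also contribute at most $1$. At all other points $v\le(u-4)_+$. Thus $nP(e^v-1)\le2K+H/8$. Lemma~\ref{union} with $Q=P$ gives
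\begin{equation}\label{part2b}
S_+\le H/8+C\Big(G+t+\sum_jA_j^{1/30}\Big)+Z_2,\qquad\E Z_2\le\log2 .
\end{equation}

\paragraph{The heights of the spikes.}
Let $y^*$ maximize $\theta$ on the closure of $U_j$. The window $I_j$ contains an observation $z$ with $|z-y^*|\ge\gamma_0/2$. Put
\[
U_j^+=[b_j-1,b_j+2],\qquad X_j=1+n\int_{U_j^+}f,\qquad Y_j=1+\theta(z)_-+J(r;I_j).
\]
Between $y^*$ and $z$, the value $\theta(y)$ is at least that of its chord minus $J(r;I_j)|y-y^*|$. If $\theta(y^*)>0$, it follows that $\theta\ge\theta(y^*)-1$ on a subinterval of $U_j^+$ of length $\gamma_0/\{2(\theta(y^*)+Y_j)\}$. Therefore $A_j/\log A_j\lesssim X_jY_j/\gamma_0$, and this also holds if $\theta(y^*)\le0$. Consequently,
\[
A_j^{1/30}\lesssim(X_jY_j/\gamma_0)^{1/15}\le X_j^{1/5}+Y_j^{1/5}+\gamma_0^{-1/5}.
\]
Use $f\le2f_0+2(\sqrt f-\sqrt{f_0})^2$ in $X_j$, and $\theta_-\le u_-+(\theta_0)_-$ in $Y_j$. Since $x^{1/5}\le\epsilon x+C_\epsilon$ and the windows have bounded overlap,
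\begin{equation}\label{heights}
\sum_jA_j^{1/30}\le\epsilon(H+S_-)+C_\epsilon\Big[K+t+\gamma^{-1/5}+\sum_i\theta_0(z_i)_-+\sum_j\{nP(U_j^+)\}^{1/5}\Big].
\end{equation}

The bracket does not depend on $f$, and we check that its mean is $O(t)$. First, $\Pr(\gamma\le x)\le32tx$, so $\E\gamma^{-1/5}\lesssim t^{1/5}$. Second, with $\psi$ from the proof of Lemma~\ref{complexity},
\[
nf_0\log_+\frac1{nf_0}\le nf_0\log\frac1\psi+\psi ,
\]
and the right side has integral $O(t)$ by \eqref{moment}. Third, the cells with $|b_j|\le2$ contribute at most $5n^{1/5}$ to the last sum. For the others, use $\nu^{1/5}\le a\nu+a^{-1/4}$ with $a=\min(1,|b_j|/t)^{\beta'}$. As $\beta'\le2$, their total is at most
\[
Cn\,\E|z_1/t|^{\beta'}+K+\sum_{1\le|b|\le t}(t/|b|)^{1/2}\lesssim t+K .
\]

For small $\epsilon$, \eqref{part2b} and \eqref{heights} give $S_+-S_-\le H/4+Z_3$ with $\E Z_3\lesssim t$. Together with \eqref{split} and \eqref{part1b}, this proves \eqref{goal}.
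\end{proof}

\end{document}
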